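# SAMPLE REUSE IN THE FAIR LOTTERY: RISK PREFERENCES THAT NO RISK MEASURE REPRESENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mean-based reinforcement learning (RL) is regarded as risk-neutral, and lotteries with equal means have been used to separate it from RL based on a distortion risk measure (DRM). In this paper, we ask which risk measure a mean-based learner follows in such lotteries when it reuses each batch through importance sampling. For two lotteries, a softmax policy and any constant step-size, we attach an explicit exponent to each lottery and prove that the one with the smaller exponent is selected. With uniform payoffs, return-weighted updates, at least three steps per episode and a small step-size, this is the riskier lottery. Nevertheless, no risk measure describes the learner: every finite tournament occurs as its pattern of pairwise selections among nearly uniform fair lotteries. A joint limit in the step-size and the training time shows how the selection builds up.

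## 1 INTRODUCTION

Risk-sensitive RL replaces the expected return by a criterion that also reflects the shape of the return distribution. Jiang et al. (2024) develop policy gradient algorithms for DRM criteria and test them on a Fair Lottery, in which an agent chooses ten times between two centered uniform payoffs of different widths. All policies have mean zero, so mean-based learners should have no reason to favor either ticket. One of their baselines is Proximal Policy Optimization (PPO).

Both PPO and their accelerated algorithm update the parameter several times on the same data, with an importance ratio as a correction. This correction is unbiased when the new parameter is independent of the data. From the second pass onward it is not. The resulting error is usually small beside the gradient of the objective, but in the Fair Lottery that gradient vanishes. It is therefore natural to ask whether the mean-based learner has a risk attitude of its own, and which distortion function describes it.

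In this paper, we answer this question for a softmax policy over two lotteries.

- **The learner makes a definite choice.** Each lottery has an exponent $\lambda_i\in(0,1)$. If $\lambda_1<\lambda_2$, the policy converges in probability to lottery 1 from every initialization. Almost surely, it buys $k^{\lambda_1/\lambda_2+o(1)}$ tickets of lottery 2 in $k$ iterations (Theorem 1). In the ten-step Fair Lottery with a small step-size, the riskier ticket wins (Corollary 1).
- **No risk measure explains its choices.** With at least three steps per episode, the pairwise selections can form any prescribed tournament, including cycles (Theorem 2).
- **The preference can reverse during training.** For a small step-size $\gamma$, the log-odds of the choice after $n$ iterations are an explicit function of the two variances plus $(\lambda_2-\lambda_1)\log n$ (Theorem 3). The two terms can have opposite signs. For uniform payoffs, the second matters only when $\log n$ is of order $\gamma^{-2}$, so a diffusion approximation misses it.

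Section 2 reviews earlier work, and Section 3 describes the model. Section 4 introduces the exponents. The three theorems are proved in Section 5 and applied in Section 6. Section 7 concludes.

## 2 RELATED WORK

### 2.1 Mean-Based RL with Constant Step-Sizes

Softmax REINFORCE reaches the optimal mean at every constant step-size (Mei et al. 2024), also when means are tied (Robertson et al. 2025). Baudry et al. (2025) and Lattimore (2026) study its regret, and exponential functions of the logit, which we also use, appear in their two-armed analysis. These works make one update per sample. Doering et al. (2026) analyze the additional passes of PPO as biased ascent steps. Guarantees on the mean or its gradient say nothing in a fair lottery, where every policy is optimal. Shao et al. (2025) attribute learning under random rewards to clipping, whereas our effect is present when clipping is never active.

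### 2.2 Risk Preferences of Learning Rules

Learners that avoid actions after bad outcomes appear risk-averse (Denrell and March 2001). The work closest to ours is Haupt and Narayanan (2024). They prove that $\varepsilon$-greedy chooses a deterministic action over a symmetric random one of the same mean with probability tending to one. We treat two random lotteries without assuming symmetry, find the exact exponent of selection, and show that the preference need not be an ordering. We know of no published result of this kind for multi-pass policy gradients. Theorem 2 is an analogue of the theorem of McGarvey (1953) on majority voting.

### 2.3 Probabilistic Tools

Our exponent is a root of Cramér–Lundberg type. Aumann and Serrano (2008) use such a root to define riskiness. The excursion bounds follow the Lyapunov method of Aspandiiarov et al. (1996). The limit law in Theorem 3 comes from Lamperti (1958), Barlow et al. (1989) and Watanabe (1995).

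## 3 PROBLEM FORMULATION & PRELIMINARIES

Two lotteries have payoffs $X_1,X_2$ with variances $v_1,v_2$.

**Assumption 1** Each $X_i$ is bounded, has mean zero, and has a density bounded away from zero near the origin.

At each step $t=1,\dots,T$ of an episode, the agent buys lottery $a_t=1$ with probability $p=1/(1+e^{-\theta})$ and lottery $a_t=2$ with probability $q=1-p$. It receives an independent copy $r_t$ of $X_{a_t}$. Up to a rescaling of the step-size, this covers a softmax with one logit per lottery, and a softmax that is linear in the displayed risk levels. The return is $R=\sum_t\eta^{t-1}r_t$ with $\eta\in(0,1]$.

When the parameter moves from $\theta$ to $\theta+u$, the importance ratio of step $t$ is

$$\rho_t(u)=\frac{e^u}{q+pe^u}\ \text{ if }a_t=1,\qquad \rho_t(u)=\frac1{q+pe^u}\ \text{ if }a_t=2. \tag{1}$$

We consider three surrogates for the mean:

$$\text{(V1)}\ \ L=R\prod_t\rho_t,\qquad \text{(V2)}\ \ L=R\sum_t\rho_t,\qquad \text{(V3)}\ \ L=\sum_tA_t\rho_t .$$

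In (V3), $A_t=\sum_{l\ge t}\beta^{l-t}r_l$ with $\beta\in[0,1]$. In (V1) and (V2) we put $A_t=R$. Variant (V1) uses the trajectory ratio of Jiang et al. (2024, Section 4.2). Variant (V3) is the PPO surrogate (Schulman et al. 2017) with generalized advantage estimation and the exact value function, which is zero.

At iteration $k$, the learner samples $B\ge1$ episodes under $\theta_k$ and makes $K\ge2$ passes over them:

$$u_0=0,\qquad u_{j+1}=u_j+\gamma\sum_{b=1}^BL_b'(u_j),\qquad \theta_{k+1}=\theta_k+u_K. \tag{2}$$

The initial value $\theta_0$ is fixed. We write $\Delta=u_K$, and $p_k,q_k$ for the probabilities at $\theta_k$. We say that lottery 1 is *selected* if $p_k\to1$ in probability.

For fixed actions, $\Delta$ is a smooth function of $\gamma$, of $p\in[0,1]$ and of the payoffs. Since $|\rho_t|,|\rho_t'|\le e^{|u|}$, induction gives $|u_j|\le\bar\Delta$ for a constant that does not depend on $\theta$, and $\bar\Delta=O(\gamma)$ as $\gamma\to0$. Thus, for any tolerance, neither the clipping of PPO nor the sample exclusion of Jiang et al. (2024) is ever active when $\gamma$ is small. Our results hold for (2) as stated, and for the clipped algorithms at those step-sizes.

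Throughout, $\alpha=1-1/K$, the symbol $\mathbb E_x$ refers to the chain started at $x$, and $c,C$ are positive constants that may change from line to line. We also put

$$D=v_1-v_2,\qquad g_1=(T-1)v_1+v_2,\qquad g_2=v_1+(T-1)v_2 .$$

## 4 PERSISTENCE EXPONENTS

### 4.1 Arbitrary Step-Sizes

A nearly deterministic policy moves mainly when it buys one ticket of the other lottery. Choose $t$ uniformly from $\{1,\dots,T\}$, and play lottery $i$ at every step except $t$. Let $Y_i$ be the resulting weight $A_t$, and put $m_i=\mathbb EY_i^2$. Define

$$\delta_0=0,\qquad \delta_{j+1}=\delta_j+ze^{\delta_j},\qquad \delta(z)=\delta_K,\qquad \psi_i(s)=\mathbb E\,e^{-s\delta(\gamma Y_i)}-1 .$$

**Lemma 1** For every $\gamma>0$, the function $\psi_i$ is strictly convex and has exactly one nonzero root $\lambda_i$. Moreover, $\lambda_i\in(0,1)$ and $\psi_i'(\lambda_i)>0$.

*Proof.* Let $z\ne0$. For $j\ge1$, $\delta_j$ has the sign of $z$, so $ze^{\delta_j}>z$ and $\delta(z)>Kz$. Since $\mathbb EY_i=0$, we get $\psi_i'(0)<0$. The inequality $e^{-y}>1-y$ gives $e^{-\delta_{j+1}}>e^{-\delta_j}-z$. Hence $e^{-\delta(z)}>1-Kz$ and $\psi_i(1)>0$. Finally, $\psi_i''>0$ and $\psi_i(0)=0$. ∎

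We call $\lambda_i$ the *persistence exponent* of lottery $i$ against its rival.

**Lemma 2** Fix $\gamma>0$.

(a) We have $\mathbb E_x|\Delta|\le Ce^{-|x|}$. For each $s$, as $x\to+\infty$,

$$\mathbb E_xe^{s\Delta}-1=BTe^{-x}(\psi_1(s)+o(1)),\qquad \mathbb E_{-x}e^{-s\Delta}-1=BTe^{-x}(\psi_2(s)+o(1)).$$

(b) For each compact interval there are $c,r>0$ such that, from every $x$ in it, the law of $\Delta$ dominates $c$ times Lebesgue measure on $[-r,r]$.

*Proof.* (a) Let $q\to0$, and count the tickets of lottery 2 in the batch.

- Two or more occur with probability $O(q^2)$.
- Exactly one occurs with probability $BTq+O(q^2)$, at a uniform position. At $p=1$, recursion (2) then reads $u_{j+1}=u_j-\gamma A_te^{-u_j}$. Hence $\Delta=-\delta(\gamma A_t)+O(q)$.
- If there is none, then $\Delta=K\gamma q\sum_{b,t}A_{b,t}+O(q^2)$, and the sum has conditional mean zero.

These three cases give the claims for $x\to+\infty$. The other side is symmetric.

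(b) With probability bounded below, the batch contains only lottery 1. On this event $\Delta$ vanishes when all payoffs vanish, and its derivative there in the first payoff is at least $K\gamma q$. Fix sufficiently small values of the other payoffs. Then $\Delta$ maps a small interval of first payoffs diffeomorphically, with bounded derivative, onto a set containing a fixed interval $[-r,r]$. This holds uniformly in $x$, and Assumption 1 finishes the proof. ∎

### 4.2 Small Step-Sizes

**Lemma 3** As $\gamma\to0$,

$$\lambda_i=\alpha-\frac{K-1}{6K}\,\frac{\mathbb EY_i^3}{m_i}\,\gamma+O(\gamma^2).$$

If both lotteries are symmetric and $h_i=\mathbb EY_i^4/m_i$, then

$$\lambda_i=\alpha-\frac{(K-1)^2}{6K}\,h_i\gamma^2+O(\gamma^4).$$

*Proof.* The sequence $y_j=e^{-\delta_j}$ satisfies $y_{j+1}=y_je^{-z/y_j}$. By induction,

$$y_j=1-jz+\frac j2z^2+\frac{j(3j-5)}{12}z^3+\frac{j(j-2)(4j-5)}{24}z^4+O(z^5).$$

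The binomial series then gives

$$\frac{y_K^s-1}{s}=-Kz+\frac{K^2}2(s-\alpha)z^2+e_3(s)z^3+e_4(s)z^4+O(z^5),$$

with $e_3(\alpha)=K(K-1)/12$ and $e_4(\alpha)=K(K-1)^2/12$. Therefore $\psi_i(s)/(s\gamma^2)$ is analytic near $(s,\gamma)=(\alpha,0)$ and equals $K^2m_i(s-\alpha)/2$ at $\gamma=0$. For symmetric lotteries it is even in $\gamma$. The implicit function theorem yields both expansions. ∎

## 5 CONVERGENCE ANALYSIS

### 5.1 Selection at a Fixed Step-Size

We first show that $\lambda_i$ is the tail exponent of the time for which lottery $i$ stays in favor.

**Lemma 4** Fix a small $\epsilon>0$ and let $s=\lambda_1-\epsilon$. Let $I=[-x_0,x_0]$ with $x_0$ sufficiently large, and let $\sigma=\min\{k\ge1:\theta_k\in I\}$. Then, for $t\ge1$:

(a) if $x>x_0$, then $\mathbb E_x\sum_{k<\sigma}e^{(s-1)\theta_k}\le Ce^{sx}$ and $\mathbb P_x(\sigma>t)\le Ce^{sx}t^{-s}$;

(b) if $x\ge x_0+1$, then $\mathbb P_x(\sigma>t)\ge ct^{-\lambda_1-\epsilon}$.

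The mirror statements hold on the negative side with $\lambda_2$.

*Proof.* Take $x_0>\bar\Delta$, so that the chain cannot jump over $I$. By Lemmas 1 and 2(a), for large $x_0$ the process

$$e^{s\theta_{k\wedge\sigma}}+c\sum_{j<k\wedge\sigma}e^{(s-1)\theta_j}$$

is a nonnegative supermartingale. This gives the first bound. If $\sigma>t$, then either $\theta$ reaches $\log t$ before $\sigma$, or the sum reaches $t\cdot t^{s-1}$. In both cases the process reaches $\min(1,c)t^s$, so the maximal inequality gives the second bound.

For (b), let $s'=\lambda_1+\epsilon$. Then $e^{s'\theta_{k\wedge\sigma}}$ is a submartingale. Stop it when $\theta$ reaches a level $\ell>x_0+1$. Optional stopping shows that this happens before $\sigma$ with probability at least

$$\big(e^{s'(x_0+1)}-e^{s'x_0}\big)e^{-s'(\ell+\bar\Delta)} .$$

Now follow the path for $t$ more steps, stopping if it falls below $\ell-1$. Its expected total variation is at most $Cte^{-\ell}$. For $\ell=\log t+C'$ with $C'$ large, the path therefore stays at or above $\ell-1$ with probability at least $1/2$. ∎

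**Theorem 1** Let $\gamma>0$ and suppose that $\lambda_1<\lambda_2$. Then lottery 1 is selected from every $\theta_0$. Almost surely, the number of tickets of lottery 2 bought in the first $k$ iterations is

$$k^{\lambda_1/\lambda_2+o(1)},$$

and $\liminf_kp_k=0$.

*Proof.* Take $\epsilon$ small, with $\lambda_1+\epsilon<\lambda_2-\epsilon$, and take $I$ as in Lemma 4 with $\theta_0\in I$. Let $0=\sigma_0<\sigma_1<\cdots$ be the visits to $I$, which are finite by Lemma 4(a). Put $Q_n=\sum_{k<\sigma_n}q_k$.

*Counting tickets.* By Lemma 4(a), the increments of $\sigma_n$ have uniformly bounded moments of order $\lambda_1-2\epsilon$. A positive excursion adds a bounded amount to $Q_n$ in expectation, because $q_k\le e^{(s-1)\theta_k}$ there. A negative excursion adds at most its length. So the increments of $Q_n$ have uniformly bounded moments of order $\lambda_2-2\epsilon$. Both orders are below one, and subadditivity gives

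$$\mathbb E\sigma_n^{\lambda_1-2\epsilon}+\mathbb EQ_n^{\lambda_2-2\epsilon}\le Cn. \tag{3}$$

By Lemma 2(b), there is an $n_0$ such that, from anywhere in $I$, each of the levels $\pm(x_0+1)$ is passed within $n_0$ steps with probability bounded below. Lemma 4(b) then gives the following property.

(∗) Given the past at $\sigma_n$, an excursion longer than $t$ on the side of lottery $i$ occurs between $\sigma_n$ and $\sigma_{n+n_0}$ with probability at least $ct^{-\lambda_i-\epsilon}$.

In particular, no such excursion occurs before $\sigma_n$ with probability at most $\exp(-c\lfloor n/n_0\rfloor t^{-\lambda_i-\epsilon})$. Apply the Borel–Cantelli lemma to this bound, and to Markov's inequality for (3) along $n=2^j$. Since $q_k\ge1/2$ on negative excursions, almost surely for large $n$,

$$n^{1/(\lambda_1+2\epsilon)}\le\sigma_n\le n^{1/(\lambda_1-3\epsilon)},\qquad n^{1/(\lambda_2+2\epsilon)}\le Q_n\le n^{1/(\lambda_2-3\epsilon)} .$$

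By monotonicity between visits, and letting $\epsilon\to0$, we obtain $\sum_{j<k}q_j=k^{\lambda_1/\lambda_2+o(1)}$. By Lévy's conditional Borel–Cantelli lemma, the number of tickets is asymptotic to $BT$ times this sum. Negative excursions occur infinitely often for arbitrarily large $x_0$, so $\liminf p_k=0$.

*Convergence in probability.* Let $\pi_k=\mathbb P(\theta_k\in I)$. By (∗), the expected number of visits before the next excursion longer than $t$ is at most $Ct^{\lambda_1+\epsilon}$. Hence

$$\sum_{k=j}^{j+t-1}\pi_k\le Ct^{\lambda_1+\epsilon}\qquad\text{for all }j,t. \tag{4}$$

By Lemma 2(b), the chain is irreducible and aperiodic, and $I$ is a small set. Since $I$ is reached from every point, the chain is Harris recurrent. Orey's theorem states that, for such a chain, the laws at time $k$ from any two initial distributions merge in total variation (Meyn and Tweedie 2009, Chapter 18). Applied to the laws of $\theta_0$ and $\theta_1$, it gives $\pi_{k+1}-\pi_k\to0$. Then (4) implies $\limsup\pi_k\le Ct^{\lambda_1+\epsilon-1}$ for every $t$, so $\pi_k\to0$.

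Decomposing at the last visit to $I$ gives

$$\mathbb P(\theta_k<-x_0)\le C\sum_{j=1}^k\pi_{k-j}\,j^{-\lambda_2+\epsilon}.$$

The block $2^r\le j<2^{r+1}$ tends to zero as $k\to\infty$. By (4) it is at most $C2^{r(\lambda_1-\lambda_2+2\epsilon)}$, which is summable in $r$. Thus $\mathbb P(\theta_k\le x_0)\to0$ for arbitrarily large $x_0$. ∎

Exact fairness is not essential. If a small fee is subtracted from $X_1$, Lemma 2(a) holds with $\psi_i(s)+sK\gamma\bar A_i$ in place of $\psi_i(s)$. Here $\bar A_i$ is the mean of $T^{-1}\sum_tA_t$ when only lottery $i$ is played. The roots move continuously with the fee, so the proof still applies and lottery 1 is still selected.

### 5.2 Every Tournament Occurs

In this subsection we take (V1) or (V2) with $\eta=1$. We write convolutions of measures as products, and put $F_s(x)=e^{-s\delta(\gamma x)}$.

**Lemma 5** Let $s\in(0,1)$, let $\chi$ be a nonzero finite signed measure with compact support, and put $G(x)=\int F_s(x+y)\chi(dy)$. Then $G$ is not a polynomial on $[-1,1]$, and the bilinear form $(\xi,\zeta)\mapsto\langle F_s,\chi\xi\zeta\rangle$ on $C[-1,1]$ has infinite rank.

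*Proof.* Suppose the rank is finite. Then the functions $\int G(x+\cdot)\xi(x)dx$ lie in a finite-dimensional subspace of $C[-1,1]$. This subspace is closed, so it contains the translates $G(x+\cdot)$ for $|x|<1$, and hence all derivatives of $G$. If either assertion fails, $G$ therefore solves a nontrivial homogeneous linear differential equation with constant coefficients on $[-1,1]$. By analyticity it does so on $\mathbb R$.

Fix $\kappa>K\gamma$. We have $\delta(z)\ge Kz$ for all $z$, and $\delta(z)\ge ze^z$ for $z>0$. Hence $e^{\kappa x}F_s(x)$ is integrable, and so is $e^{\kappa x}G(x)$. The Fourier transform of the latter is continuous and is annihilated by a nonzero polynomial, so it vanishes.

This transform is a product of two factors. The first is the transform of the positive function $e^{\kappa x}F_s(x)$, which is nonzero near the origin. The second is the reflected transform of $e^{-\kappa y}\chi(dy)$, which is a nonzero entire function. This is a contradiction. ∎

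**Theorem 2** Consider (V1) or (V2) with $\eta=1$, $T\ge3$, $K\ge2$, $B\ge1$ and $\gamma>0$. Let a tournament on $\{1,\dots,n\}$ and an integer $d\ge1$ be given. There are fair lotteries $1,\dots,n$ on $[-1,1]$ such that, for every edge $i\to j$, the learner selects $i$ when it is offered $i$ and $j$. Their densities can be taken arbitrarily close to the uniform density in the supremum norm, with the same first $d$ moments.

*Proof.* Let $\mu$ be the uniform density on $[-1,1]$. Let $\mathscr X$ be the Banach space of continuous functions on $[-1,1]$ orthogonal to $1,x,\dots,x^d$. All densities below lie in a small ball about $\mu$ in $\mu+\mathscr X$, so they satisfy Assumption 1.

The persistence exponent $\lambda(\nu,\nu')$ of $\nu$ against $\nu'$ is the root in $(0,1)$ of

$$\Phi(s;\nu,\nu')=\langle F_s,\nu^{T-1}\nu'\rangle-1 .$$

It is analytic in $(\nu,\nu')$ by Lemma 1 and the implicit function theorem. Put $W(\nu,\nu')=\lambda(\nu',\nu)-\lambda(\nu,\nu')$. This function is antisymmetric, and Theorem 1 shows that $\nu$ is selected when $W(\nu,\nu')>0$. We construct the tournament among lotteries that are tied with $\mu$.

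*Step 1: the tied lotteries.* Suppose $W(\nu,\mu)=0$, and let $s$ be the common exponent. By implicit differentiation, the derivative of $W(\nu,\cdot)$ at $\mu$ is a positive multiple of the functional

$$\ell_\nu(\zeta)=\big\langle F_s,\big(\nu^{T-1}-(T-1)r\,\mu^{T-2}\nu\big)\zeta\big\rangle,\qquad r=\frac{\partial_s\Phi(s;\nu,\mu)}{\partial_s\Phi(s;\mu,\nu)} .$$

At $\nu=\mu$ we have $r=1$, and we write $s=s_0$. Then $\ell_\mu(\zeta)=-(T-2)\langle F_{s_0},\mu^{T-1}\zeta\rangle$. A continuous function orthogonal to $\mathscr X$ is a polynomial, so Lemma 5 shows that $\ell_\mu\ne0$ on $\mathscr X$.

Near $\mu$, the tied lotteries therefore form an analytic graph $\mathscr M=\{\nu(\xi)\}$ over a ball in $\ker\ell_\mu$, with $\nu(\xi)=\mu+\xi+O(\|\xi\|^2)$. The quantities $s$, $r$ and $\ell_\nu$ are analytic in $\xi$.

*Step 2: on every nonempty open subset of $\mathscr M$, the functionals $\ell_\nu$ span an infinite-dimensional space.* Otherwise they lie in a finite-dimensional space $E\subset\mathscr X^*$. By analyticity, this then holds on all of $\mathscr M$. Enlarge $E$ to contain $\langle F_{s_0},\mu^{T-1}\cdot\rangle$ and $\langle\partial_sF_{s_0},\mu^{T-1}\cdot\rangle$.

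Let $\mathscr X_1\subset\ker\ell_\mu$ be the subspace on which the derivatives of $s$ and $r$ at $\xi=0$ vanish. It has finite codimension. For $\xi\in\mathscr X_1$ and $\nu=\nu(t\xi)$, we have $s-s_0=O(t^2)$, $r-1=O(t^2)$, and

$$\nu^{T-1}-(T-1)\mu^{T-2}\nu=-(T-2)\mu^{T-1}+\tbinom{T-1}2t^2\mu^{T-3}\xi^2+O(t^3).$$

Modulo $E$, the coefficient of $t^2$ in $\ell_\nu$ is thus $\binom{T-1}2\langle F_{s_0},\mu^{T-3}\xi^2\cdot\rangle$, so this functional belongs to $E$. Fix a nonzero $\xi_1\in\mathscr X_1$. By polarization, $\langle F_{s_0},\mu^{T-3}\xi_1\xi\,\cdot\rangle\in E$ for all $\xi\in\mathscr X_1$.

The measure $\chi=\mu^{T-3}\xi_1$ is nonzero, since its Fourier transform is a product of nonzero entire functions. Its bilinear form has finite rank on $\mathscr X_1\times\mathscr X$. Both spaces have finite codimension in $C[-1,1]$, which contradicts Lemma 5.

*Step 3: induction.* Put $\nu_0=\mu$. Suppose that $\nu_1,\dots,\nu_j\in\mathscr M$ realize the tournament on the first $j$ vertices, and that $\ell_{\nu_0},\dots,\ell_{\nu_j}$ are linearly independent. The map

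$$\nu\mapsto\big(W(\nu_0,\nu),\dots,W(\nu_j,\nu)\big)$$

vanishes at $\mu$ and has a surjective derivative there. So, arbitrarily near $\mu$, there are densities for which the first coordinate is zero and the others have any prescribed strict signs. The signs required for vertex $j+1$ thus define a nonempty open subset of $\mathscr M$. By Step 2, it contains a point $\nu_{j+1}$ whose functional is independent of the earlier ones. ∎

A cyclic tournament cannot come from comparing real numbers attached to the lotteries. Hence no DRM, no expected utility and no other real functional of the payoff or return distribution represents the selection. By continuity, a given tournament persists for $\eta<1$ close to one.

The condition $T\ge3$ is sharp for comparisons of exponents. For $T=1$, each exponent depends on a single lottery. For $T=2$ and $\eta=1$, the two exponents are always equal.

### 5.3 The Time Scale of Selection

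We now let $\gamma\to0$ with the lotteries and $K,B,T$ fixed. Constants no longer depend on $\gamma$. Put

$$\bar\gamma=\tfrac12BK^2\gamma^2,\qquad \mathscr Af(x)=\mathbb E_xf(x+\Delta)-f(x),\qquad a=\mathbb E_x[L'(0)^2],\qquad b=\mathbb E_x[L'(0)L''(0)].$$

Let $g(p)=pg_1+qg_2$. For (V1), define $U(p)=\exp\{-2\alpha(T-1)D\int_0^pdy/g(y)\}$. For (V2) and (V3), let $U=1$.

**Lemma 6** For small $\gamma$ and smooth $f$,

$$\big|\mathscr Af-\bar\gamma(af''+\alpha bf')\big|(x)\le C\gamma^3e^{-|x|}\max_{1\le j\le3}\ \sup_{|y-x|\le1}|f^{(j)}(y)|. \tag{5}$$

The ratio $a/(pq)$ is a positive polynomial in $p\in[0,1]$, equal to $Tm_1$ at $p=1$ and $Tm_2$ at $p=0$. The ratio $b/a$ is bounded and tends to $\mp1$ as $x\to\pm\infty$. The function $S$ with $S(0)=0$ and $S'=(pq)^{-\alpha}U(p)$ solves $aS''+\alpha bS'=0$.

*Proof.* With $\bar L=\sum_bL_b$, recursion (2) gives

$$\Delta=K\gamma\bar L'(0)+\tbinom K2\gamma^2\bar L'(0)\bar L''(0)+O(\gamma^3).$$

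By fairness, the first term has mean zero, and so do the products between different episodes. A batch containing both lotteries has probability $O(pq)$. A batch containing only lottery 1 has probability at most $p$, and there $\Delta$ is $q$ times a smooth function. The remaining case is symmetric. All expected remainders therefore carry a factor $pq\le e^{-|x|}$, and Taylor's formula gives (5).

The function $a$ is a polynomial in $p$ that is positive on $(0,1)$. Its behavior at the endpoints follows from the three cases in Lemma 2(a).

For (V2) and (V3), $\rho_t''(0)=(q-p)\rho_t'(0)$, so $b=(q-p)a$. For (V1), let $N$ be the number of tickets of lottery 1 minus $Tp$. Then $L'(0)=RN$ and $L''(0)=R(N^2-Tpq)$. Also, $\mathbb E[R^2\mid N]$ is a constant multiple of $T(pv_1+qv_2)+DN$. The binomial moments

$$\mathbb EN^2=Tpq,\qquad \mathbb EN^3=Tpq(q-p),\qquad \mathbb EN^4=3(Tpq)^2+Tpq(1-6pq)$$

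give $b/a=q-p+2(T-1)Dpq/g(p)$. In every variant, $S''/S'=-\alpha b/a$. ∎

We use the following known fact (Barlow et al. 1989; Watanabe 1995). Consider the diffusion in natural scale, started at 0, with speed density $c_\pm|y|^{1/\alpha-2}$ on $\pm y>0$. It is a transformed skew Bessel process. At time 1 it is almost surely nonzero, and it is positive with probability $P=c_+^\alpha/(c_+^\alpha+c_-^\alpha)$. Its time in $(0,\infty)$ up to time 1 has Lamperti's law, that is, the law of

$$\frac{P^{1/\alpha}\Xi_1}{P^{1/\alpha}\Xi_1+(1-P)^{1/\alpha}\Xi_2}, \tag{6}$$

where $\Xi_1,\Xi_2$ are independent standard positive $\alpha$-stable variables.

**Theorem 3** Let $\gamma\to0$ and $n\gamma^2\to\infty$, with $(\alpha-\lambda_i)\log n\to\tau_i\in\mathbb R$ for $i=1,2$. Define $P$ by

$$\log\frac P{1-P}=\alpha\Lambda+\tau_1-\tau_2,\qquad \Lambda=\begin{cases}TD\int_0^1dy/g(y)&\text{for (V1)},\\ \log(m_2/m_1)&\text{for (V2) and (V3)}.\end{cases} \tag{7}$$

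Then $p_n$ converges in law to a Bernoulli$(P)$ variable. The share of lottery 1 among all tickets bought up to iteration $n$ converges in law to (6).

*Proof.* Put $\omega=1/(n\bar\gamma)$, which tends to zero, and $Z^\gamma_t=2\omega\sinh\theta_{\lfloor nt\rfloor}$. Constants may depend on a fixed time horizon.

*Step 1: tightness.* By (5), one increment of $Z^\gamma$ has conditional mean $O(1/n)$ and conditional second moment $O((|Z^\gamma|+\omega)/n)$. Its size is $O(\gamma(|Z^\gamma|+\omega))$. The inequalities of Doob and Gronwall bound $\mathbb E\sup_t(Z_t^\gamma)^2$ on compact time intervals. Aldous's criterion then gives tightness, with continuous limits started at 0. Let $Z$ be a limit point.

For smooth $f$ with compact support in $\mathbb R\setminus\{0\}$, Lemma 6 shows that the rescaled generators converge uniformly to

$$Tm_i\big(|z|f''(z)+(1-\alpha)\operatorname{sgn}(z)f'(z)\big), \tag{8}$$

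where $i=1$ for $z>0$ and $i=2$ for $z<0$. So $Z$ solves the martingale problem for (8) with these test functions.

*Step 2: no time is spent at zero.* Take $1<r<1/\alpha$ and $V=(1+S^2)^{r/2}$. By Lemma 6, $aV''+\alpha bV'\ge ce^{(r\alpha-1)|x|}$, and the derivatives of $V$ are $O(e^{r\alpha|x|})$. So (5) gives $\mathscr AV\ge c\bar\gamma e^{(r\alpha-1)|x|}$ for small $\gamma$. By Step 1, $\mathbb EV(\theta_{\lfloor nt\rfloor})\le C\omega^{-r\alpha}$. Summing the drifts yields

$$\frac1n\sum_{k<\lfloor nt\rfloor}\mathbb E\big(\omega e^{|\theta_k|}\big)^{r\alpha-1}\le C .$$

The exponent is negative, so Fatou's lemma shows that $\{t:Z_t=0\}$ has Lebesgue measure zero almost surely.

*Step 3: an almost harmonic function.* The error in (5) is too large to sum over $n$ iterations with $f=S$. We therefore build the exact exponents into the scale function. Let $H(0)=0$ and $H'=q^{-\lambda_1}p^{-\lambda_2}U(p)$. Then

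$$\frac{H'(x+u)}{H'(x)}=(q+pe^u)^{\lambda_1+\lambda_2}e^{-\lambda_2u}\,\frac{U\big(pe^u/(q+pe^u)\big)}{U(p)} .$$

Regard $\lambda_1,\lambda_2$ for the moment as free parameters. The ratio $\mathscr AH/H'$ is the expected integral of the last display over $u$ from 0 to $\Delta$. It is smooth in $(\gamma,p,\lambda_1,\lambda_2)$ for $p\in[0,1]$, and it vanishes at $p=0$ and $p=1$. Hence $\mathscr AH=pqH'\Psi$ with $\Psi$ smooth. By Lemma 6 and Taylor's formula in $\gamma$,

$$\Psi=\bar\gamma\,\frac a{pq}\big[(\lambda_1-\alpha)p-(\lambda_2-\alpha)q\big]+\gamma^3\Psi_3,$$

with $\Psi_3$ smooth.

Now insert the true exponents. By Lemma 3, $\lambda_i-\alpha=O(\gamma)$, so $|\partial_p\Psi|\le C\gamma^3$. The three cases in Lemma 2(a) give $\Psi=BT\psi_1(\lambda_1)/\lambda_1=0$ at $p=1$, and likewise $\Psi=0$ at $p=0$. Thus $|\Psi|\le C\gamma^3pq$. Since $H'\le Ce^{|x|}$, we obtain

$$|\mathscr AH|\le C\gamma^3e^{-|x|}. \tag{9}$$

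Let $\varphi(0)=\varphi'(0)=0$ and $\varphi''(y)=(1+y^2)^{-3/4}$, so that $\varphi'$ is bounded. We have $1+H^2\le C(H')^2$, and $H'$ changes by a bounded factor over unit intervals. Also $\mathbb E_x\Delta^2\ge c\gamma^2e^{-|x|}$ by (5). For small $\gamma$, Taylor's formula and (9) give

$$\mathscr A(\varphi\circ H)\ge c(H')^{1/2}\,\mathbb E_x\Delta^2-C|\mathscr AH|\ge c\gamma^2e^{-|x|}.$$

Comparing with (9) and summing, we find

$$\sum_{k<\lfloor nt\rfloor}\mathbb E|\mathscr AH(\theta_k)|\le C\gamma\,\mathbb E|H(\theta_{\lfloor nt\rfloor})|. \tag{10}$$

*Step 4: the limit.* For $x>0$ we have $H(x)=U(1)e^{\lambda_1x}/\lambda_1+O(1)$, and similarly for $x<0$. Moreover $\omega^{\alpha-\lambda_i}\to e^{-\tau_i}$, because $(\alpha-\lambda_i)\log\bar\gamma\to0$. As a function of $z=2\omega\sinh x$, the function $\omega^\alpha H$ is therefore at most $C(1+|z|)$ in absolute value. It converges locally uniformly to

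$$\Sigma(z)=\operatorname{sgn}(z)\,w_i|z|^\alpha/\alpha,\qquad w_1=U(1)e^{-\tau_1},\quad w_2=U(0)e^{-\tau_2}.$$

By (10) and Step 1, $\omega^\alpha H(\theta_{\lfloor nt\rfloor})$ is bounded in $L^2$ and differs from a martingale by $O(\gamma)$ in $L^1$. Hence $M=\Sigma(Z)$ is a continuous martingale.

The operator (8) annihilates $\Sigma$. Comparing its martingale problem with Itô's formula gives, on $\{M\ne0\}$,

$$d\langle M\rangle=2Tm_i|Z|\Sigma'(Z)^2dt=C_0\,m_iw_i^{1/\alpha}|M|^{2-1/\alpha}dt,$$

where $C_0$ does not depend on $i$. The set $\{M=0\}$ is null for $d\langle M\rangle$ by the occupation formula, and for $dt$ by Step 2. By the Dambis–Dubins–Schwarz theorem, $M$ is thus a Brownian motion time-changed with speed density proportional to $m_i^{-1}w_i^{-1/\alpha}|y|^{1/\alpha-2}$. This determines the law of $Z$.

The cited fact now gives $P/(1-P)=(m_2/m_1)^\alpha w_2/w_1$. This is (7), where for (V1) we use $\log(m_1/m_2)=(T-2)D\int_0^1dy/g(y)$. Since $\omega\to0$, the variables $p_n$ and $n^{-1}\sum_{k<n}p_k$ converge in law to $\mathbf 1\{Z_1>0\}$ and $\int_0^1\mathbf 1\{Z_t>0\}dt$. The ticket share differs from the latter average by a centered term of variance at most $1/n$. ∎

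## 6 EXAMPLES

The numbers in this section are evaluations of the formulas above. No simulation is used.

### 6.1 Fair Lottery

Consider (V1) or (V2), and let $C_j=\sum_t\eta^{2j(t-1)}$. For symmetric lotteries with fourth moments $f_1,f_2$, we have $m_1=C_1g_1/T$ and

$$T\,\mathbb EY_1^4=C_2\big((T-1)f_1+f_2\big)+3(C_1^2-C_2)\big((T-2)v_1^2+2v_1v_2\big).$$

Exchanging the indices and subtracting gives

$$h_1-h_2=\frac{T(T-2)v_1v_2}{C_1g_1g_2}\Big[C_2\Big(\frac{f_1}{v_1}-\frac{f_2}{v_2}\Big)+3(C_1^2-C_2)\Big(D+\frac{D^3}{Tv_1v_2}\Big)\Big]. \tag{11}$$

**Corollary 1** Let $X_i$ be uniform on $(-s_i,s_i)$ with $s_1>s_2>0$. For every sufficiently small fixed $\gamma$, the wider lottery is selected in each of the following cases:

(a) variants (V1) and (V2) with $T\ge3$ and any $\eta\in(0,1]$;

(b) variant (V3) with $\bar c:=\sum_{j=1}^{T-1}(1-j/T)\beta^{2j}>1$, which includes $T=10$ with $\beta\ge0.8$.

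For $T=1$, the narrower lottery is selected.

*Proof.* By Lemma 3 and Theorem 1, the lottery with the larger $h_i$ is selected. Since $f_i=\frac95v_i^2$ and $C_1^2\ge C_2$, formula (11) settles (a) and the case $T=1$.

In (V3), $m_1=v_2+\bar cv_1$ and $\mathbb EY_1^4=\frac95v_2^2+6\bar cv_1v_2+\bar ev_1^2$. Here $\bar e$ is the average over $t$ of

$$3\Big(\sum_{l>t}\beta^{2(l-t)}\Big)^2-\frac65\sum_{l>t}\beta^{4(l-t)} .$$

By Jensen's inequality and $\beta\le1$, we have $\bar e\ge3\bar c^2-\frac65\bar c$. Therefore

$$\begin{aligned}\frac{m_1m_2(h_1-h_2)}D&=\big(\bar e-\tfrac95\bar c\big)D^2+\big((3+\bar c)\bar e+\tfrac35\bar c-\tfrac95-6\bar c^2\big)v_1v_2\\ &\ge3\bar c(\bar c-1)D^2+(\bar c^2-1)\big(3\bar c+\tfrac95\big)v_1v_2>0.\qquad∎\end{aligned}$$

In cases (a) and (b), the learner thus settles on the ticket that every strictly convex, that is risk-averse, distortion ranks last.

For an illustration of Theorem 3, take $T=K=10$, $\eta=1$ and $s_1=2s_2$. Suppose that $n\gamma^2\to\infty$ and $\gamma^2\log n\to0$. Then the wider lottery is favored with probability about $0.76$ under (V1), and about $0.28$ under (V2). Neither number depends on the batch size.

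If instead $\gamma^2\log n\to\tau$, both log-odds increase by $(K-1)^2(h_1-h_2)\tau/(6K)$. The learner (V2) is therefore risk-averse for an exponentially long time and risk-seeking afterward. The same reversal occurs for the PPO surrogate (V3) in case (b), since $m_1>m_2$ there.

### 6.2 Skewed Lotteries and an Explicit Cycle

Consider (V1) or (V2) with $T\ge3$. The difference $\mathbb EY_1^3/m_1-\mathbb EY_2^3/m_2$ is a positive multiple of $\mathbb EX_1^3/v_1-\mathbb EX_2^3/v_2$, by the identity that gives the first term of (11). By Lemma 3, for small $\gamma$ the learner selects the lottery with the larger ratio $\mathbb EX_i^3/v_i$. In this sense it favors long shots.

Cycles already occur among symmetric lotteries that do not depend on $\gamma$. Let $T=10$ and $\eta=1$. Take three symmetric lotteries satisfying Assumption 1, with variance and fourth moment

$$\mathsf A:(1,100),\qquad \mathsf B:(2,140),\qquad \mathsf C:(4,40).$$

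The bracket in (11) equals $16.5$ for $(\mathsf A,\mathsf B)$, $33$ for $(\mathsf B,\mathsf C)$, and $92.25$ for $(\mathsf C,\mathsf A)$. For every $K\ge2$ and all sufficiently small $\gamma$, the learner therefore selects $\mathsf A$ over $\mathsf B$, $\mathsf B$ over $\mathsf C$, and $\mathsf C$ over $\mathsf A$.

## 7 CONCLUSION

In this paper, we show that reusing samples through importance ratios gives a mean-based learner strict preferences among fair lotteries. These preferences are decided by explicit exponents and can follow any tournament, so no distortion function describes them.

The analysis covers two lotteries at a time, a one-parameter policy, plain gradient steps and an exact critic. It does not treat equal exponents at a fixed step-size, and it makes no claim about the finite neural network runs of Jiang et al. (2024). It remains open what the learner does when all the lotteries of a cycle are offered at once.
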